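\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,paralist,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{assump}{Assumption}

\def\bpi{\boldsymbol\pi}
\def\mc{\mathcal}
\def\mb{\mathbf}
\def\mbb{\mathbb}
\def\wh{\widehat}
\def\ol{\overline}
\def\AB{\textbf{\texttt{AB}}}
\def\SAB{\textbf{\texttt{S-AB}}}
\def\SAGA{\textbf{\texttt{SAGA}}}
\def\GS{\textbf{\texttt{GT-SAGA}}}
\def\PS{\textbf{\texttt{Push-SAGA}}}
\def\AS{\textbf{\texttt{AB-SAGA}}}
\newcommand{\mn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}

\begin{document}
\title{\huge \textbf{A short proof of the linear convergence of AB-SAGA over directed graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Qureshi, Xin, Kar, and Khan for~\AS, a variance reduced method for finite-sum minimization over directed graphs. We measure every error by its root-mean-square value at the worst node and show that the largest of three scaled errors contracts at each iteration. The argument expands one square and otherwise relies mostly on the triangle inequality. It needs no system matrix and no spectral radius estimate. The theorem is recovered with its original assumptions, step-sizes, and communication rounds. The same proof allows a larger step-size, for which the directivity and data imbalance factors drop out of the gradient complexity.
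\end{abstract}

\section{Introduction}\label{intro}
Many learning and estimation tasks involve data that is spread over a network whose links carry information in one direction only. With~$n$ nodes and~$m_i$ samples at node~$i$, such a task takes the form
\[
\mb P:~\min_{\mb x\in\mbb R^p}F(\mb x):=\frac1n\sum_{i=1}^n f_i(\mb x),\quad f_i:=\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}.
\]
Here~$F$ is strongly convex with minimizer~$\mb x^*$, while the components~$f_{i,j}$ are smooth and possibly nonconvex.

The~\AB/push-pull method~\cite{AB,pushpull} handles directed links by combining gradient tracking with a row stochastic and a column stochastic matrix. Its stochastic version~\SAB~\cite{SAB} reaches a neighborhood of~$\mb x^*$. Exact linear convergence is restored by the~\SAGA~estimator~\cite{SAGA}, as shown for doubly stochastic weights in~\GS~\cite{GTSAGA}, for push-sum in~\PS~\cite{pushsaga}, and for row and column stochastic weights in~\AS~\cite{ABSAGA}. The last of these results is our subject. Its proof couples four mean-square errors, taken in three different norms, through a~${4\times4}$ matrix, and bounds the spectral radius of that matrix by constructing a positive test vector. The matrix inequality itself~\cite[Lemma~1]{ABSAGA} is stated without proof, with a pointer to similar derivations in~\cite{SAB,pushsaga}.

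We know of no other proof of this theorem. The closest related analysis is that of Ye, Xiong, and Zhang~\cite{PMGT}, from which we take the view that enough communication rounds make a decentralized method imitate centralized~\SAGA. That analysis also passes through linear system inequalities, and it uses symmetric weights and a co-coercivity inequality for each component; neither is available here. The variance reduced push-pull method of~\cite{PPDS} samples nodes rather than local components, and the recent short proof in~\cite{ZHM} concerns centralized methods. The errors that we follow and their exact recursions are standard~\cite{SAGA,SAB,GTSAGA}. Taking a maximum of scaled errors is a familiar device in small-gain arguments~\cite{JMW}, and it underlies the test vector of~\cite{ABSAGA}. Our simplification lies in applying this device directly to the iterates, in a norm for which crude bounds are enough.

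The contributions are as follows:
\begin{inparaenum}[(i)]
\item we prove the theorem of~\cite{ABSAGA} in full from one scalar contraction;
\item we reduce its parameter choices to two simple conditions, under which a larger step-size and a better complexity are available.
\end{inparaenum}

Section~\ref{algo_dev} recalls the algorithm and Section~\ref{main_res} states the results. Section~\ref{conv} contains all proofs, and Section~\ref{conc} concludes.

\textbf{Basic Notation:} Let~${A,B\in\mbb R^{n\times n}}$ be primitive, with~$A$ row stochastic and~$B$ column stochastic. Their powers tend to ${A^\infty=\mb 1_n\bpi_r^\top}$ and~${B^\infty=\bpi_c\mb 1_n^\top}$, where the Perron vectors~$\bpi_r,\bpi_c$ have positive entries summing to one. Put ${\theta:=\bpi_r^\top\bpi_c\in(0,1]}$. The ratio of the largest to the smallest entry is~$h_r$ for~$\bpi_r$ and~$h_c$ for~$\bpi_c$. We write~$\|\cdot\|_2$ for the Euclidean norm, $\mn{\cdot}_2$ for the spectral norm, and~$\mn{\cdot}_\infty$ for the largest absolute row sum. As in~\cite{SAB,ABSAGA},
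\begin{align*}
\sigma_A&:=\mn{D_r(A-A^\infty)D_r^{-1}}_2,& D_r&:=\operatorname{diag}(\bpi_r)^{1/2},\\
\sigma_B&:=\mn{D_c^{-1}(B-B^\infty)D_c}_2,& D_c&:=\operatorname{diag}(\bpi_c)^{1/2}.
\end{align*}
A \emph{stack}~${\mb y=(\mb y_1,\dots,\mb y_n)}$ has one block in~$\mbb R^p$ per node. Matrices act on stacks blockwise, ${(C\mb y)_i=\sum_jC_{ij}\mb y_j}$.

\section{Algorithm development}\label{algo_dev}
In~\AS, node~$i$ holds an estimate~$\mb x_i^k$, a gradient tracker~$\mb w_i^k$, and a table of component gradients evaluated at past iterates~$\mb v_{i,j}^k$. It starts from an arbitrary~$\mb x_i^0$, with ${\mb v_{i,j}^0=\mb x_i^0}$ and~${\mb w_i^0=\nabla f_i(\mb x_i^0)}$. At iteration~${k\ge0}$, it draws~${s=s_i^k}$ uniformly from~$\{1,\dots,m_i\}$, independently of all earlier iterations, and forms
\begin{equation}\label{saga}
\mb g_i^k=\nabla f_{i,s}(\mb x_i^k)-\nabla f_{i,s}(\mb v_{i,s}^k)+\frac1{m_i}\sum_{j=1}^{m_i}\nabla f_{i,j}(\mb v_{i,j}^k).
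\end{equation}
It then sets~${\mb v_{i,s}^{k+1}=\mb x_i^k}$ and keeps the other table points. With a step-size~${\alpha>0}$ and~${c,d\ge1}$ rounds of communication, the stacks evolve by~\cite[Eq.~(1)]{ABSAGA}
\begin{subequations}\label{alg}
\begin{align}
\mb x^{k+1}&=A^c(\mb x^k-\alpha\mb w^k),\label{algx}\\
\mb w^{k+1}&=B^d(\mb w^k+\mb g^{k+1}-\mb g^k).\label{algw}
\end{align}
\end{subequations}
The draw at~${k=0}$ is only a notational convenience: whatever its outcome, ${\mb g^0=\mb w^0}$ and~${\mb v_{i,j}^1=\mb x_i^0}$, as in~\cite{ABSAGA}. The draws before iteration~$k$ determine~$\mb x^k$ and all~$\mb v_{i,j}^k$. Conditionally on those draws, $\mb g_i^k$ has mean~$\nabla f_i(\mb x_i^k)$.

\section{Assumptions and Main Results}\label{main_res}
We work in the setting of~\cite{ABSAGA}.
\begin{assump}\label{weights}
The directed graph is strongly connected and carries primitive weight matrices~$A$ (row stochastic) and~$B$ (column stochastic).
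\end{assump}
\begin{assump}\label{costs}
Every~$\nabla f_{i,j}$ is $\ell$-Lipschitz, and the average~$F$ is $\mu$-strongly convex.
\end{assump}
Let~${\kappa:=\ell/\mu\ge1}$, ${M:=\max_im_i}$, and~${m:=\min_im_i}$. The directivity constant is~${\psi:=\sqrt{h_rh_c}/(n\theta)}$. The parameters chosen in~\cite{ABSAGA} are
\begin{align*}
\ol\alpha&:=\min\Big\{\frac1{35\ell\sqrt{h_rh_c}},\,\frac m{288Mn\kappa\ell\theta},\,\frac1{9\mu M\theta}\Big\},\\
\ol c&:=\log\Big(\frac{90512\,nM\kappa}{m(1-\sigma_B^{2d})}\sqrt{\frac{h_rh_c}\theta}\Big)\Big/\log\frac1{\sigma_A},\\
\ol d&:=\log\Big(\frac{1265\,\kappa}\theta\sqrt{\frac{nMh_c}m}\Big)\Big/\log\frac1{\sigma_B}.
\end{align*}
The last two formulas presuppose~${\sigma_A,\sigma_B<1}$, which holds when every node gives itself a positive weight~\cite[Lemma~1]{SAB}. We call~$\mb x^k$ \emph{$\epsilon$-optimal} if~${\mbb E\|\mb x_i^k-\mb x^*\|_2^2\le\epsilon}$ at every node. As usual, complexity bounds suppress the initial error inside the logarithm.

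\begin{theorem}[{\cite[Theorem~1]{ABSAGA}}]\label{th1}
Under Assumptions~\ref{weights} and~\ref{costs}, let~${c\ge\ol c}$ and~${d\ge\ol d}$. For every~${\alpha\in(0,\ol\alpha]}$, each~$\mb x_i^k$ converges linearly in mean square to~$\mb x^*$. For~${\alpha=\ol\alpha}$, an $\epsilon$-optimal solution takes
\[
\mc O\Big(\max\Big\{\kappa\psi,\frac{\kappa^2M}m,M\Big\}\log\frac1\epsilon\Big)
\]
component gradients per node, each iteration using~${c+d}$ communication rounds.
\end{theorem}

We deduce this from a more general statement, written in terms of the effective step-size~${\eta:=\alpha n\theta}$.

\begin{theorem}\label{th2}
Under Assumptions~\ref{weights} and~\ref{costs}, suppose that
\begin{gather}
0<\eta\le\frac1{100\kappa\ell},\label{step}\\
\max\big\{\mn{A^c-A^\infty}_\infty,\mn{B^d-B^\infty}_\infty\big\}\le\frac\theta{100\kappa},\label{mix}
\end{gather}
and let~${\lambda:=\min\{\eta\mu,\frac1{2M}\}}$. Then, for all~$i$ and~$k$,
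\[
\mbb E\|\mb x_i^k-\mb x^*\|_2^2\le2(1-\lambda)^kV_0^2,
\]
where~$V_0$ is the initial error defined in~\eqref{V} below.
\end{theorem}

\begin{rmk}
With equality in~\eqref{step}, the gradient complexity is~$\mc O(\max\{\kappa^2,M\}\log\frac1\epsilon)$. The factors~$\psi$ and~$M/m$ in Theorem~\ref{th1} thus come from the choice of~$\ol\alpha$. The graph still affects~$\alpha$, $c$, $d$, and~$V_0$.
\end{rmk}

\begin{rmk}
Condition~\eqref{mix} holds for all large~$c$ and~$d$, and it does not involve the sample sizes. It says that mixing shrinks any disagreement by a factor of order~$1/\kappa$. A crude bound on the quantities being mixed is therefore enough to keep the gradient bias below the level that strong convexity can absorb. This is the idea of the proof.
\end{rmk}

\section{Convergence of~\AS}\label{conv}
For a random vector~${\mb a\in\mbb R^p}$ and a random stack~$\mb y$, define
\[
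\|\mb a\|:=\big(\mbb E\|\mb a\|_2^2\big)^{1/2},\qquad\|\mb y\|:=\max_i\|\mb y_i\|.
\]
Note that the maximum is outside the expectation. By the triangle inequality, ${\|C\mb y\|\le\mn C_\infty\|\mb y\|}$ for a deterministic matrix~$C$. In particular, every weighted average of the blocks of~$\mb y$ has norm at most~$\|\mb y\|$, so uniform and Perron averages are handled by the same norm without loss.

Let~${\wh{\mb x}^k:=\bpi_r^\top\mb x^k}$ and~${\ol{\mb g}^k:=\frac1n\mb 1_n^\top\mb g^k}$, and denote the agreement and tracking errors by
\[
\mb e^k:=\mb x^k-A^\infty\mb x^k,\qquad\mb z^k:=\frac{\mb w^k-B^\infty\mb w^k}{n\theta}.
\]
Besides the optimality gap~${\|\wh{\mb x}^k-\mb x^*\|}$, we follow the table error and the network error,
\[
T_k:=\max_{i,j}\|\mb v_{i,j}^k-\mb x^*\|,\qquad N_k:=\ell\|\mb e^k\|+\|\mb z^k\|,
\]
and we combine the three in
\begin{equation}\label{V}
V_k:=\max\Big\{\|\wh{\mb x}^k-\mb x^*\|,\ \frac{T_k}2,\ \frac{4N_k}\mu\Big\}.
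\end{equation}

\begin{lem}\label{key}
Under the hypotheses of Theorem~\ref{th2}, ${V_{k+1}^2\le(1-\lambda)V_k^2}$ for all~${k\ge0}$.
\end{lem}

\begin{proof}
Put~${R:=V_k}$. We first bound the sizes of the variables by multiples of~$R$, and then check the three entries of~$V_{k+1}$.

\emph{Sizes.} Let~$\mb g^*$ be the stack with blocks~$\nabla f_i(\mb x^*)$, which sum to zero. To form~${\mb g_i^k-\mb g_i^*}$, subtract from each gradient in~\eqref{saga} its value at~$\mb x^*$. Since~$s$ is independent of the table, ${\|\mb v_{i,s}^k-\mb x^*\|\le T_k}$. Smoothness thus gives, at every iteration,
\begin{equation}\label{gb}
\|\mb g^k-\mb g^*\|\le\ell\big(\|\wh{\mb x}^k-\mb x^*\|+\|\mb e^k\|+2T_k\big).
\end{equation}
By~\eqref{V}, ${\|\mb e^k\|\le R/4}$, ${\|\mb z^k\|\le\ell R}$, and~${T_k\le2R}$. Hence
\begin{equation}\label{size1}
\|\mb x_i^k-\mb x^*\|\le\tfrac54R,\qquad\|\ol{\mb g}^k\|\le\|\mb g^k-\mb g^*\|\le6\ell R.
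\end{equation}
Because~$B$ is column stochastic and~${\mb w^0=\mb g^0}$, update~\eqref{algw} preserves~${\mb 1_n^\top\mb w^k=\mb 1_n^\top\mb g^k}$. Therefore
\begin{equation}\label{size2}
\mb w_i^k=n\big([\bpi_c]_i\,\ol{\mb g}^k+\theta\mb z_i^k\big),\qquad\|\mb w^k\|\le7n\ell R.
\end{equation}

\emph{(i) Optimality gap.} Multiplying~\eqref{algx} by~$\bpi_r^\top$ and using~\eqref{size2} gives~${\wh{\mb x}^{k+1}=\wh{\mb x}^k-\eta\mb u}$, where~${\mb u:=\ol{\mb g}^k+\bpi_r^\top\mb z^k}$ satisfies ${\|\mb u\|\le7\ell R}$. Let~${\mb a:=\wh{\mb x}^k-\mb x^*}$. As~$\mb g_i^k$ is conditionally unbiased, ${\mbb E\langle\mb a,\mb u\rangle=\mbb E\langle\mb a,\nabla F(\wh{\mb x}^k)+\mb b\rangle}$ with
\[
\mb b:=\frac1n\sum_{i=1}^n\big(\nabla f_i(\mb x_i^k)-\nabla f_i(\wh{\mb x}^k)\big)+\bpi_r^\top\mb z^k.
\]
Here~${\|\mb b\|\le N_k\le\mu R/4}$ and~${\|\mb a\|\le R}$. Strong convexity and Cauchy--Schwarz yield~${\mbb E\langle\mb a,\mb u\rangle\ge\mu\|\mb a\|^2-\mu R^2/4}$, so
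\begin{align*}
\|\wh{\mb x}^{k+1}-\mb x^*\|^2&=\|\mb a\|^2-2\eta\,\mbb E\langle\mb a,\mb u\rangle+\eta^2\|\mb u\|^2\\
&\le\big(1-2\eta\mu+\tfrac12\eta\mu+49\eta^2\ell^2\big)R^2\\
&\le(1-\eta\mu)R^2.
\end{align*}
We used~${2\eta\mu\le1}$ and~${\eta\ell^2\le\mu/100}$, both from~\eqref{step}.

\emph{(ii) Table error.} Each table point at node~$i$ is overwritten with probability~$1/m_i$, independently of the past. By~\eqref{size1} and~${(5/4)^2\le2}$,
\begin{align*}
&\|\mb v_{i,j}^{k+1}-\mb x^*\|^2\\
&\qquad=\big(1-\tfrac1{m_i}\big)\|\mb v_{i,j}^k-\mb x^*\|^2+\tfrac1{m_i}\|\mb x_i^k-\mb x^*\|^2\\
&\qquad\le\big(1-\tfrac1{m_i}\big)4R^2+\tfrac2{m_i}R^2\le\big(1-\tfrac1{2M}\big)4R^2.
\end{align*}

\emph{(iii) Network error.} Apply~${I_n-A^\infty}$ to~\eqref{algx} and ${I_n-B^\infty}$ to~\eqref{algw}. Since~${(A^c-A^\infty)A^\infty=0}$ and ${(B^d-B^\infty)B^\infty=0}$,
\begin{align*}
\mb e^{k+1}&=(A^c-A^\infty)(\mb e^k-\alpha\mb w^k),\\
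\mb z^{k+1}&=(B^d-B^\infty)\Big(\mb z^k+\frac{\mb g^{k+1}-\mb g^k}{n\theta}\Big).
\end{align*}
From~\eqref{mix}, \eqref{size2}, and~${\eta\ell\le1/100}$,
\[
\|\mb e^{k+1}\|\le\frac\theta{100\kappa}\Big(\frac R4+\frac{7\eta\ell R}\theta\Big)\le\frac R{100\kappa}.
\]
Inserting this bound, (i), and (ii) into~\eqref{gb} at iteration~${k+1}$ shows that~${\|\mb g^{k+1}-\mb g^*\|\le6\ell R}$ as well. Consequently,
\[
\|\mb z^{k+1}\|\le\frac\theta{100\kappa}\Big(\ell R+\frac{12\ell R}{n\theta}\Big)\le\frac{13\mu R}{100}.
\]
Thus~${N_{k+1}\le0.14\mu R}$, and~${(4N_{k+1}/\mu)^2\le R^2/2}$.

The squares of the three entries of~$V_{k+1}$ are therefore at most~$R^2$ times~${1-\eta\mu}$, ${1-\frac1{2M}}$, and~$\frac12$, respectively. Each of these factors is at most~${1-\lambda}$.
\end{proof}

\textbf{Proof of Theorem~\ref{th2}}: By~\eqref{size1} and Lemma~\ref{key}, we have $\|\mb x_i^k-\mb x^*\|^2\le2V_k^2\le2(1-\lambda)^kV_0^2$.\qed

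\medskip
\textbf{Proof of Theorem~\ref{th1}}: We check~\eqref{mix} and~\eqref{step}. Recall that ${\mn{\cdot}_\infty\le\sqrt n\,\mn{\cdot}_2}$, that~${A^c-A^\infty=(A-A^\infty)^c}$, and that~$D_r$ has condition number~$\sqrt{h_r}$; the analogous facts hold for~$B$ and~$D_c$. For~${c\ge\ol c}$ and~${d\ge\ol d}$, dropping the factors~${m/M\le1}$ and~${1-\sigma_B^{2d}\le1}$, we get
\begin{align*}
\mn{A^c-A^\infty}_\infty&\le\sqrt{nh_r}\,\sigma_A^c\le\frac1{90512\kappa}\sqrt{\frac\theta{nh_c}},\\
\mn{B^d-B^\infty}_\infty&\le\sqrt{nh_c}\,\sigma_B^d\le\frac\theta{1265\kappa}.
\end{align*}
Since~${\frac1{nh_c}\le\min_i[\bpi_c]_i\le\theta}$, condition~\eqref{mix} holds. Next, ${\alpha\le\ol\alpha}$ is the same as
\[
\eta\mu\le\min\Big\{\frac1{35\kappa\psi},\frac m{288\kappa^2M},\frac n{9M}\Big\},
\]
and the middle term implies~\eqref{step}. Theorem~\ref{th2} now gives linear convergence. For~${\alpha=\ol\alpha}$ the last display is an equality, so
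\[
\frac1\lambda\le\max\Big\{35\kappa\psi,\frac{288\kappa^2M}m,9M\Big\}.
\]
The iterate~$\mb x^k$ is $\epsilon$-optimal once~${k\ge\lambda^{-1}\log(2V_0^2/\epsilon)}$. Each node computes at most~$M$ gradients to fill its table and one per iteration afterwards, which gives the stated count.\qed

\section{Conclusions}\label{conc}
The linear convergence of~\AS~follows from a single scalar contraction once errors are measured in root-mean-square at the worst node. The proof recovers the theorem of~\cite{ABSAGA} for the same parameters and without convexity of the local costs. It also shows that a larger step-size attains a gradient complexity of~$\mc O(\max\{\kappa^2,M\}\log\frac1\epsilon)$ per node over any strongly connected directed graph.

\end{document}
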